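# Best Markov approximations of fractional Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of a Matérn field of non-integer order on $\mathbb R^d$ by Gaussian Markov random fields whose precision operator is a polynomial of degree $K$ in the Laplacian. Roininen, Lasanen, Orispää and Särkkä showed that truncated Taylor expansions give covariances which converge uniformly to a band-limited version of the Matérn covariance. We remove the band limitation and determine the exact order of the best uniform error. For smoothness $\nu$, it is $K^{-d/2}(\log K/K)^{2\nu}$ when $d\ge2$, and $(\log\log K/\log K)(\log K/K)^{2\nu}$ when $d=1$. The best $L^1$ error of the power spectrum has order $(\log K/K)^{2\nu}$ in every dimension. This last order is attained by an explicit polynomial, for which we also bound the lattice discretisation error.

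## 1. Introduction

Let $\kappa,\sigma>0$ and $\nu=\alpha-d/2>0$. The Matérn field on $\mathbb R^d$ is the stationary solution of $(\kappa^2-\Delta)^{\alpha/2}\mathcal X=\mathcal W$, where $\mathcal W$ is white noise of intensity $\sigma^2$. Its covariance at lag $x$ is
$$
C_{\mathcal X}(x)=\frac{\sigma^2}{(2\pi)^d}\int_{\mathbb R^d}\frac{e^{-ix\cdot\xi}}{(\kappa^2+|\xi|^2)^\alpha}\,d\xi .
$$
For integer $\alpha$ the field is Markov, and its discretisations have sparse precision matrices [9]. Throughout this paper, $\alpha$ is not an integer.

Let $\mathcal P_K$ be the set of real polynomials $P$ which are positive on $[0,\infty)$ and satisfy $d/2<\deg P\le K$. The covariances
$$
C_P(x)=\frac{\sigma^2}{(2\pi)^d}\int_{\mathbb R^d}\frac{e^{-ix\cdot\xi}}{P(|\xi|^2)}\,d\xi
$$
are those of the stationary isotropic Gaussian Markov fields [12]. We measure the covariance error and the spectral error by
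$$
\mathcal E(P)=\sup_{x\in\mathbb R^d}|C_{\mathcal X}(x)-C_P(x)|,\qquad
\mathcal V(P)=\frac{\sigma^2}{(2\pi)^d}\int_{\mathbb R^d}\Big|\frac1{(\kappa^2+|\xi|^2)^{\alpha}}-\frac1{P(|\xi|^2)}\Big|\,d\xi .
$$
Clearly $\mathcal E(P)\le\mathcal V(P)$.

Roininen et al. 2014 [11, Theorem 4.3] take for $P$ the Taylor polynomials of $(\kappa^2+t)^\alpha$ with positive leading coefficient. They prove, without a rate, that $C_P$ converges uniformly to the Matérn covariance with all frequencies $|\xi|>\kappa$ deleted. Hence $\mathcal E(P)$ tends to a positive limit, which for $d=2$ is the fraction $2^{-\nu}$ of the variance. Our main result is that, as $K\to\infty$,
$$
\inf_{P\in\mathcal P_K}\mathcal E(P)\asymp \sigma^2\Big(\frac{\log K}{\kappa K}\Big)^{2\nu}\times
\begin{cases}\dfrac{\log\log K}{\log K},& d=1,\\[2mm] K^{-d/2},& d\ge2,\end{cases}\tag{1}
$$
and
$$
\inf_{P\in\mathcal P_K}\mathcal V(P)\asymp \sigma^2\Big(\frac{\log K}{\kappa K}\Big)^{2\nu},\qquad d\ge1, \tag{2}
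$$
with constants depending only on $\alpha$ and $d$. For example, for the exponential covariance in the plane, the Taylor approximations lose 71% of the variance in the limit, whereas the best uniform error has order $K^{-2}\log K$.

The other closely related Markov approximation is the weighted least squares fit of fixed degree in Lindgren et al. 2011 [9]. Later convergence results concern different classes of fields. Bolin and Kirchner 2020 [1] and Bolin et al. 2024 [3] use rational spectra. For $d=1$ and $\alpha>1$, Bolin et al. 2024 [2] obtain the uniform error $O(e^{-2\pi\sqrt{\{\alpha\}m}})$ with a sum of $m+1$ independent Markov processes, where $\{\alpha\}$ is the fractional part of $\alpha$. These approximations are not themselves Markov, and (1) proves that no field of the class $\mathcal P_K$ can match their rate.

Chebyshev expansions on the bounded spectrum of a discretised Laplacian are used for sampling in [6, 8, 10]. The relation between degree and bandwidth in our Section 2 is the same as in [6, 8]. Uniform approximation on $[0,\infty)$ by reciprocals of polynomials is surveyed by Erdős and Reddy 1976 [5]. Problem (1) differs from these in that the error is measured after a Fourier transform. The extra factor in (1) comes from cancellation between narrow spectral peaks, and (2) shows that it cannot be obtained by making the spectra close in $L^1$.

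Section 2 gives the explicit polynomial and the upper bound in (2). The upper bounds in (1) are proved in Section 3, and all lower bounds in Section 4. Section 5 treats the lattice approximation.

## 2. Approximating Matérn covariances

Replacing $P(t)$ by $\kappa^{2\alpha}P(t/\kappa^2)$ reduces everything to $\kappa=\sigma=1$, which we assume from now on. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $d$. The integers $n$ and $K$ are always sufficiently large.

We use three classical facts [4]. A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ has derivative at most $D^2$ there (Markov). It is bounded by $|z+\sqrt{z^2-1}|^D$ elsewhere (Chebyshev's growth bound). A function analytic and bounded by $1$ within distance $\tau\le1$ of $[-1,1]$ has polynomial approximations of degree $D$ with error $\lesssim\tau^{-1}e^{-c\tau D}$ on $[-1,1]$ (Bernstein).

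For a function $g$ on $[0,\infty)$, its *mass* on a set $G$ is $\int_{|\xi|^2\in G}|g(|\xi|^2)|\,d\xi$. We also write
$$
\|g\|_*=\sup_x\Big|\int_{\mathbb R^d}e^{-ix\cdot\xi}g(|\xi|^2)\,d\xi\Big| ,
$$
which is at most the total mass. We rescale the frequency by setting
$$
R=\frac{n}{(2\alpha+2)\log n},\qquad b=R^{-2},\qquad w(t)=(b+t)^\alpha .
$$
If $P(t)=R^{2\alpha}Q(t/R^2)$, then
$$
\mathcal E(P)=(2\pi)^{-d}R^{-2\nu}\|1/w-1/Q\|_*, \tag{3}
$$
and the same holds for $\mathcal V(P)$ with the total mass in place of $\|\cdot\|_*$. The total mass of $1/w$ is $O(n^{2\nu})$, and its mass on $[T,\infty)$ is $O(T^{-\nu})$.

In [11], the Taylor polynomial is kept positive by a choice of parity. We retain this idea, but move the interpolation points to double Chebyshev nodes. Let $T_n$ be the Chebyshev polynomial, $a=\lceil\alpha\rceil-\alpha$, $\omega(t)=t\,T_n(1-t/2)^2$, and
$$
W(t)=(b+t)^{\lceil\alpha\rceil}\,\frac{\sin\pi a}{\pi}\int_b^\infty\Big(1-\frac{\omega(t)}{\omega(-s)}\Big)\frac{(s-b)^{-a}}{t+s}\,ds .
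$$

**Lemma 2.1.** *The function $W$ is a polynomial of degree at most $2n+\lceil\alpha\rceil$, and*
$$
w\le W\le(1+n^{-2\alpha}\omega)\,w\quad\text{on }[0,\infty). \tag{4}
$$
*In particular, $1/w-1/W$ has mass $O(n^{-d})$ on $[0,4]$. Moreover, $|W'|\lesssim n^2W$ on $[1,\infty)$.*

*Proof.* The integrand is a polynomial of degree $2n$ in $t$, which gives the first claim. We have $\omega\ge0$ on $[0,\infty)$, and for $s\ge b$,
$$
-\omega(-s)\ge b\,T_n(1+b/2)^2=b\cosh^2\!\big(2n\operatorname{arsinh}\tfrac1{2R}\big)\ge\tfrac b4e^{n/R}\ge n^{2\alpha}.
$$
Since $\frac{\sin\pi a}\pi\int_b^\infty(s-b)^{-a}(t+s)^{-1}ds=(b+t)^{-a}$, we can write
$$
W=w+(b+t)^{\lceil\alpha\rceil}\omega h,\qquad 0<h\le n^{-2\alpha}(b+t)^{-a},\quad |h'|\le h/t .
$$
This gives (4). The mass bound follows because $\omega\le4$ on $[0,4]$. Finally, $|T_n'|\le n^2\max(1,|T_n|)$ on $\mathbb R$. Hence $|\omega'|\lesssim n^2(1+\omega)$ on $[1,\infty)$, which gives the bound for $W'$. ∎

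**Theorem 2.2.** *Let $n=\lfloor(K-\lceil\alpha\rceil)/2\rfloor$ and $P_K(t)=R^{2\alpha}W(t/R^2)$. Then $P_K\in\mathcal P_K$, $P_K(t)\ge(1+t)^\alpha$ for $t\ge0$, and*
$$
\mathcal E(P_K)=\mathcal V(P_K)\lesssim(\log K/K)^{2\nu}.
$$

*Proof.* We have $0\le1/w-1/W\le1/w$. So this difference has mass $O(1)$ on $[4,\infty)$, and its transform is largest at $x=0$. Apply Lemma 2.1 and (3). ∎

## 3. Approximations with spectral peaks

The error of $P_K$ comes from the missing tail of the spectrum. In this section we imitate that tail by narrow peaks. A quantity is called *negligible* if it is $O(n^{-k})$ for every fixed $k$, uniformly in all other variables. We write $F\approx G$ if $F/G-1$ is negligible.

### 3.1. Dimensions $d\ge2$

We first study a model spectrum, and then realise it by a polynomial. The model modulates $1/w$ by a Poisson kernel, in the manner of the Bernstein–Szegő weights [14]. Let $\gamma=\nu/(2d)$, $M=\lfloor\sqrt n\rfloor$, and
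$$
\theta(t)=\pi n(1+16t)^{-\gamma},\qquad \lambda(t)=\sqrt{1+t^{2M}},\qquad H(t)=1+t^{2M}\sin^2\theta(t).
$$
Let $U_*\asymp n^{d/(4\nu)}$ be a power of two, so that $U_*^{2\gamma}\asymp n^{1/4}$. Fix a smooth non-increasing $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$, and set
$$
g(t)=\chi\Big(\frac{\sqrt t}{2U_*}\Big)\frac{\lambda(t)}{w(t)H(t)} .
$$

We need two standard estimates [13, Chapter VIII]. First, the function $J(s)=\int_{S^{d-1}}e^{-is\zeta_1}d\zeta$ satisfies
$$
J(s)=\operatorname{Re}\big(e^{is}B(s)\big),\qquad |B(s)|+s|B'(s)|\lesssim s^{-(d-1)/2}\qquad(s\ge1). \tag{5}
$$
Second, if a real phase satisfies $|\Theta''|\ge\Lambda$ on an interval, then $|\int e^{i\Theta}F|\lesssim\Lambda^{-1/2}(\|F\|_\infty+\|F'\|_1)$ over that interval (van der Corput).

**Lemma 3.1.** *If $d\ge2$, then $\|g-1/w\|_*\lesssim n^{-d/2}$.*

*Proof.* With $\rho=(\lambda-1)/(\lambda+1)\in[0,1)$, we have
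$$
\frac\lambda H=\frac{\lambda}{\cos^2\theta+\lambda^2\sin^2\theta}=1+2\sum_{k\ge1}\rho^k\cos2k\theta .
$$
Write $t=u^2$ and $\phi(v)=\chi(v/2)-\chi(v)$. Then $\phi$ is supported in $[1/2,3/2]$, and
$$
\chi(u/(2U_*))=\chi(u)+\sum_{U=1,2,4,\dots,U_*}\phi(u/U).
$$
The part of $1/w$ removed by the cut-off has mass $O(U_*^{-2\nu})=O(n^{-d/2})$. Since $|\lambda/H-1|\le t^{2M}$, the term $\chi(u)(\lambda/H-1)/w$ has negligible mass. The transform at $x$ of the term $\phi(u/U)(\lambda/H-1)/w$ is
$$
2U^{-2\nu}\sum_{k\ge1}\int_{1/2}^{3/2}\frac{\phi(v)v^{d-1}}{(bU^{-2}+v^2)^\alpha}\,\rho(U^2v^2)^k\cos\big(kn_U\psi_U(v)\big)J(Xv)\,dv, \tag{6}
$$
where $X=U|x|$, $n_U=nU^{-2\gamma}\gtrsim n^{3/4}$ and $\psi_U(v)=2\pi(U^{-2}+16v^2)^{-\gamma}$. On $[1/2,3/2]$, each derivative of $\psi_U$ is bounded uniformly in $U$, we have $|\psi_U'|\gtrsim1$, and
$$
\psi_U''(v)=64\pi\gamma\,\frac{16(2\gamma+1)v^2-U^{-2}}{(U^{-2}+16v^2)^{\gamma+2}}\gtrsim1 .
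$$
In the sector $|\arg t|<\pi/(4M)$, the function $\lambda$ is analytic with positive real part, so $|\rho|<1$. By Cauchy's estimates, the $l$th derivative of $v\mapsto\rho(U^2v^2)^k$ is therefore $O(M^l)$, uniformly in $k$ and $U$. This function is also monotone.

Suppose that $kn_U\ge CX$, with $C$ large. After inserting the definition of $J$, the phases $\pm kn_U\psi_U(v)-X\zeta_1v$ have derivatives of modulus $\gtrsim kn_U$. Integrating by parts $2d$ times bounds the $k$th integral by a constant times $(M/(kn_U))^{2d}\lesssim k^{-2d}n^{-d/2}$.

Other values of $k$ occur only if $X\gtrsim n_U$. By (5) and van der Corput's estimate, their integrals have sum
$$
\lesssim X^{-(d-1)/2}\sum_{k<CX/n_U}(kn_U)^{-1/2}\lesssim X^{1-d/2}n_U^{-1}\lesssim n_U^{-d/2},
$$
where the last step uses $d\ge2$. Thus (6) is $O(U^{-2\nu}n_U^{-d/2})=O(U^{-3\nu/2}n^{-d/2})$. Summing over $U$ proves the lemma. ∎

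**Lemma 3.2.** *If $d\ge2$, there is a polynomial $Q$ of degree $O(n)$, positive on $[0,\infty)$, such that $\|g-1/Q\|_*\lesssim n^{-d}$.*

*Proof.* **Step 1: the peaks.** Define nodes $t_j$ by $\theta(t_j)=j\pi$, cells $I_j=\{t:|\theta(t)-j\pi|\le\pi/2\}$, and $y_j(t)=1-t/t_j$. Fix cell endpoints $L\in[3,3.1]$ and $L'\in[4.02,4.04]$. From now on, $j$ runs over the cells in $[L,\infty)$ that meet $[0,4U_*^2]$. There are at most $n$ of them. They fill an interval $[L,L_*]$, beyond which $g=0$.

On these cells, $n^{3/4}\lesssim|t\theta'(t)|\lesssim n$. Hence
$$
|\sin\theta|\ge|y_j|\ \text{ on }I_j,\qquad |y_j|\gtrsim1/n\ \text{ on }[0,\infty)\setminus\operatorname{int}I_j . \tag{7}
$$
Fix $t\ge0$ and consider the nodes with $t\notin\operatorname{int}I_j$. The $k$th of them on either side of $t$ has $|y_j(t)|\gtrsim k/n$. Since $n!\ge(n/e)^n$,
$$
\prod_{j\in\mathcal J}y_j(t)^2\ge e^{-Cn}\qquad\text{for every set $\mathcal J$ of such indices.} \tag{8}
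$$

On the circle $|z-t_j|=(2/5)^Mt_j$, we have $|\sin\theta(z)|\gtrsim n^{3/4}(2/5)^M$ and $|z|^{-M}\le(2/5)^M$. By Rouché's theorem, $\sin\theta(z)-iz^{-M}$ has a zero $z_j$ inside. It is a zero of $H$, so it is not real, and $\bar z_j$ is another zero of $H$. Put $p_j(z)=(z-z_j)(z-\bar z_j)/t_j^2$. Then $p_j\approx y_j^2$ wherever $|y_j|\gtrsim1/n$. The function $\Phi=H/\prod_jp_j$ is analytic for $\operatorname{Re}z>-1/16$ and positive on $[0,\infty)$.

**Step 2: the factor without these peaks.** The circle with centre $2$ through $L'$ lies in $\operatorname{Re}z\ge-0.04$. On it, $|H|\le e^{Cn}$ and $|z-t_j|\ge|L'-t_j|$, so (8) gives $|\Phi|\le e^{Cn}$. On $[0,4]$ we have $\Phi\ge2^{-n}$, because $H\ge1$ and $p_j\le2$. Hence a Taylor polynomial of $\Phi$ about $2$, of degree $O(n)$, is $\approx\Phi$ on $[0,4]$.

The function $1/\lambda$ is analytic and bounded by $2$ within distance $c/M$ of $[0,4]$, and it is at least $4^{-M}/2$ on $[0,4]$. By Bernstein's theorem, some polynomial of degree $O(M^2)=O(n)$ is $\approx1/\lambda$ on $[0,4]$.

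The product of these two polynomials is a real polynomial $S_0$ of degree $O(n)$, with $S_0\approx\Phi/\lambda$ and $e^{-Cn}\le S_0\le e^{Cn}$ on $[0,4]$. By Chebyshev's bound, $|S_0(t)|\le t^{Cn}$ for $t\ge4$. Set $S(t)=S_0(t)+(2t/7)^{C_1n}$. Given any $C_2$, a large enough integer $C_1$ ensures that
$$
S\approx\Phi/\lambda\ \text{ on }[0,L],\qquad S\ge\Phi/(2\lambda)\ \text{ on }[L,4],\qquad S\ge e^{C_2n}\ \text{ on }[4,\infty).
$$

Let $F_j=WS\prod_{i\ne j}y_i^2$. On $I_j\cap[L,4]$, (7) gives
$$
\frac{F_j}w\gtrsim\frac H{\lambda p_j}\gtrsim\frac{1+t^{2M}y_j^2}{t^M\big((2/5)^{2M}+y_j^2\big)}\ge\min\Big\{\Big(\frac{25}{4t}\Big)^M,t^M\Big\}\ge(3/2)^M .
$$
For $t\ge4$ we use (8) and take $C_2$ large. Thus
$$
F_j\gtrsim(3/2)^Mw\ \text{ on }I_j,\qquad WS\prod_jy_j^2\gtrsim(3/2)^Mw\ \text{ on }[L_*,\infty). \tag{9}
$$

**Step 3: restoring the masses.** The mass on $I_j$ of
$$
q_j=\frac1{F_j\,(y_j^2+\varepsilon_j^2)}
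$$
decreases continuously from $\infty$ to $0$ as $\varepsilon_j$ runs through $(0,\infty)$. Choose $\varepsilon_j$ so that it exceeds the mass of $g$ on $I_j$ by exactly $n^{-d-1}$. By (9), $n^{-d-1}\lesssim(2/3)^M\varepsilon_j^{-2}$, so $\varepsilon_j$ is negligible. Define
$$
Q=WS\prod_j(y_j^2+\varepsilon_j^2).
$$

By Lemma 3.1, $g$ has total mass $O(n^{2\nu})$. On $[0,L]$ we have $1/Q\approx gw/W$, so $g-1/Q$ has mass $O(n^{-d})$ there, by (4). On $[L_*,\infty)$, the mass of $1/Q$ is negligible by (9). On $I_j$ we have $1/Q\approx q_j$.

It remains to compare $g$ and $q_j$ on $I_j$. By (7) and (9), both are $\lesssim(2/3)^M/(wy_j^2)$. Both therefore have negligible mass outside the set $|y_j|\le\tau:=(2/3)^{M/3}$. On that set, (5) and $d\ge2$ give, for all $s>0$,
$$
|J(s\sqrt t)-J(s\sqrt{t_j})|\lesssim\min\{\tau s\sqrt{t_j},\,(s\sqrt{t_j})^{-1/2}\}\le\tau^{1/3}.
$$
So, with a negligible change of the transforms, both masses can be moved to $t_j$. They differ by $n^{-d-1}$, and summing over $j$ proves the lemma. ∎

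### 3.2. Dimension $d=1$

Here $J$ does not decay, so peaks can add up coherently at large lags. We use many families of peaks with very different widths, arranged so that at each lag at most one family has a large error. Averaging measures whose transforms are large in disjoint ranges is a familiar device from the theory of thin sets; see [7] for that subject. We control the widths through the multiplicities of the zeros.

**Lemma 3.3.** *If $d=1$, there is a polynomial $Q$ of degree $O(n)$, positive on $[0,\infty)$, such that $\|1/w-1/Q\|_*\lesssim\log\log n/\log n$.*

*Proof.* **Step 1: the nodes.** Let $\ell=\log n$, $m=\lfloor\ell/(40\log\ell)\rfloor$, and $N_i=\lceil n^{1/4}\ell^{10i}\rceil$ for $1\le i\le m$. Then $\sum_iN_i\lesssim\sqrt n$. Let $\mu$ be the measure $2\,du/w(u^2)$ on
$$
\{u>0:\ 1+2/\ell\le u^2\le\ell^{1/\nu}\}.
$$
Its total mass is $a_0\asymp1$, and it accounts for all but $O(1/\ell)$ of the mass of $1/w$ on $[1,\infty)$. Write $\hat\mu(x)=\int\cos(xu)\,d\mu(u)$.

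For each $i$, draw a family $\mathcal J_i$ of $N_i$ points $u_j$ from $\mu/a_0$, all independently. With probability $1-O(1/n)$, any two of the points are at least $n^{-2}$ apart. For fixed $x$, Hoeffding's inequality shows that the average of $\cos(xu_j)$ over $\mathcal J_i$ is within $1/\ell$ of its mean, except with probability $2e^{-N_i/(2\ell^2)}$. A union bound over a grid of step $1/n$ gives a choice of $n^{-2}$-separated points such that, for every $i$,
$$
\Big|\frac{a_0}{N_i}\sum_{j\in\mathcal J_i}\cos(xu_j)-\hat\mu(x)\Big|\lesssim\frac1\ell\qquad\text{for }0\le x\le e^{N_i/\ell^3}. \tag{10}
$$
For $j\in\mathcal J_i$, put
$$
t_j=u_j^2,\qquad y_j=1-t/t_j,\qquad k_j=\Big\lfloor\frac n{\ell^4N_i}\Big\rfloor,\qquad I_j=\{t:|y_j|\le n^{-3}\}.
$$
The intervals $I_j$ are disjoint and lie in $[1+1/\ell,2\ell^{1/\nu}]$.

**Step 2: the polynomial.** The polynomial $\Pi=\prod_jy_j^{2k_j}$ has degree at most $n/\ell^3$. The Taylor coefficients of $1/\Pi$ at $0$ are non-negative. Let $A$ be its Taylor polynomial of degree $n$. Then $A\ge1$ on $[0,\infty)$, and for $t\ge1$ we have $A\le t^n/\Pi(1)$ and $0\le A'\le nA$.

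At $t_*=1+3/(2\ell)$ we have $1/\Pi(t_*)\le(C\ell)^{n/\ell^3}$. Consequently, on $[0,1+1/\ell]$,
$$
0\le1/\Pi-A\le(t/t_*)^n/\Pi(t_*)\le e^{-cn/\ell},
$$
and so $A\Pi\approx1$ there. We shall take
$$
Q=W\,(1+t^n)\,A\prod_j\big(y_j^{2k_j}+\varepsilon_j^{2k_j}\big).
$$

To choose $\varepsilon_j$, let $F_j=W(1+t^n)A\prod_{j'\ne j}y_{j'}^{2k_{j'}}$. On $I_j$ the last product is at least $n^{-3n/\ell^3}=e^{-3n/\ell^2}$. With Lemma 2.1 and the bounds for $A$, we get
$$
e^{n/(2\ell)}\le F_j\le e^{Cn\log\ell}\le e^{n\ell},\qquad |F_j'|\le n^5F_j\qquad\text{on }I_j. \tag{11}
$$
For $j\in\mathcal J_i$, choose $\varepsilon_j>0$ by continuity so that
$$
q_j=\frac1{F_j\,(y_j^{2k_j}+\varepsilon_j^{2k_j})}
$$
has mass $a_0/(mN_i)$ on $I_j$. This number lies in $[1/n,1]$.

**Step 3: the shape of a peak.** By (11), $1/n\le\varepsilon_j^{-2k_j}e^{-n/(2\ell)}$, so $\varepsilon_j\le e^{-N_i}$. Where $|y_j|\ge e^{-N_i}$, we have $q_j\le e^{-n/(2\ell)+2n/\ell^4}$, which is negligible. Where $|y_j|\le e^{-N_i}$, we have $F_j\approx F_j(t_j)$.

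Integrating over $|y_j|\le\varepsilon_j$ now gives $\varepsilon_jq_j(t_j)\lesssim1$. Hence $\varepsilon_j^{2k_j-1}\gtrsim e^{-n\ell}$, and
$$
\max_{I_j}q_j\lesssim1/\varepsilon_j\le e^{3\ell^5N_i}.
$$

Let $\hat q_j(x)=2\int_{u>0,\,u^2\in I_j}\cos(xu)q_j(u^2)\,du$. For $0\le x\le e^{N_i/\ell^3}$, the concentration of $q_j$ shows that $\hat q_j(x)$ differs negligibly from $a_0(mN_i)^{-1}\cos(xu_j)$. Also, $q_j$ is the reciprocal of a polynomial of degree $O(n)$, so it has $O(n)$ monotone pieces. Integration by parts gives $|\hat q_j(x)|\lesssim n\max_{I_j}q_j/x$. This is negligible for $x\ge e^{\ell^6N_i}$, and so is $\hat\mu(x)$. With (10), we obtain
$$
\Big|\sum_{j\in\mathcal J_i}\hat q_j(x)-\frac{\hat\mu(x)}m\Big|\lesssim\frac1{m\ell}\qquad\text{unless }e^{N_i/\ell^3}<x<e^{\ell^6N_i}.
$$
The left side never exceeds $2a_0/m$. The exceptional ranges are disjoint, because $N_{i+1}/N_i\asymp\ell^{10}$. Therefore
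$$
\sup_x\Big|\sum_j\hat q_j(x)-\hat\mu(x)\Big|\lesssim\frac1\ell+\frac1m\lesssim\frac{\log\ell}\ell . \tag{12}
$$

**Step 4: the rest of the spectrum.** All $\varepsilon_j$ are negligible, so $1/Q\approx q_j$ on $I_j$. On $[0,1+1/\ell]$ we have $Q\approx W(1+t^n)$, so $1/Q-\mathbf 1_{[0,1]}/w$ has mass $O(1/\ell)$ there. At all remaining points, $Q\ge wt^ne^{-3n/\ell^2}\ge we^{n/(2\ell)}$, so the remaining mass of $1/Q$ is negligible. Together with (12), this proves the lemma. ∎

Taking $n=\lfloor cK\rfloor$ with $c$ small in Lemmas 3.1–3.3, and using (3), we arrive at the upper bounds in (1).

**Theorem 3.4.** *There is $P\in\mathcal P_K$ with $\mathcal E(P)\lesssim K^{-d/2}(\log K/K)^{2\nu}$ if $d\ge2$, and with $\mathcal E(P)\lesssim(\log\log K/\log K)(\log K/K)^{2\nu}$ if $d=1$.*

## 4. Lower bounds

In this section $P\in\mathcal P_K$ is arbitrary. We put $p(z)=P(z^2)$, $f(x)=(1+x^2)^{-\alpha}$, $A=4\alpha+2$, and
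$$
v(z)=\log^+\big(|p(z)|/K^A\big),\qquad \mathcal M(r)=\max_{|z|\le r}v(z).
$$
The function $v$ is even, non-negative, subharmonic and locally Lipschitz on $\mathbb C$. The polynomial $(1+t)P'-\alpha P$ is non-zero and has degree at most $K$. Hence $pf$ has at most $K+1$ monotone pieces on $[0,\infty)$.

The idea is that accuracy at low frequencies makes $p$ large at some complex point of bounded modulus. This in turn makes $p$ large on a substantial part of the real axis below $CK/\log K$.

### 4.1. Growth of the polynomial

**Lemma 4.1.** *Let $r\ge1$, and let $G\subset[r,2r]$ be a union of at most $N$ intervals, with total length $\vartheta r$. If $1/(pf)-1$ has constant sign and modulus at least $\tau$ on $G$, then*
$$
\tau\vartheta^{(d+1)/2}\lesssim\mathcal E(P)\,N^{d/2}r^{2\nu}.
$$

*Proof.* Assume $\vartheta>0$ and put $h=\vartheta r/(2N)$. The set $G$ contains disjoint open intervals of length $h$ whose total length is at least $\vartheta r/2$. Place on each a translated and dilated copy of a fixed smooth non-negative bump, and let $\Psi(\xi)$ be their sum evaluated at $|\xi|$. By Fourier inversion,
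$$
\tau\vartheta r^{-2\nu}\lesssim\Big|\int\Psi(\xi)\,(1/p-f)(|\xi|)\,d\xi\Big|\lesssim\mathcal E(P)\|\hat\Psi\|_1 .
$$
The Cauchy–Schwarz inequality with weight $1+|hx|^{2d}$, followed by Plancherel's theorem, gives
$$
\|\hat\Psi\|_1\lesssim h^{-d/2}\big(\|\Psi\|_2+h^{2d}\|\Delta^d\Psi\|_2\big)\lesssim h^{-d/2}(\vartheta r^d)^{1/2}\lesssim N^{d/2}\vartheta^{(1-d)/2}.\qquad∎
$$

**Lemma 4.2.** *There is a constant $r_0\ge1$ such that $\mathcal E(P)\le K^{-\nu}$ implies $\mathcal M(r_0)>\log K$.*

*Proof.* Let $r_0^2=5e^\Lambda$, with $\Lambda\ge1$ to be fixed, and suppose that $\mathcal M(r_0)\le\log K$. Then $|P(t)|\le K^{A+1}$ for complex $|t|\le r_0^2$. The Taylor polynomial $T$ of $P$ at $0$ of degree $D=\lceil(A+2)\Lambda^{-1}\log K\rceil$ thus satisfies $|P-T|\le1/K$ for $|t|\le5$. In particular, $|P'-T'|\le1/K$ on $[1,4]$.

The difference operator of order $D+1$ and step $3/(D+1)$ on $[1,4]$ annihilates $T$. Applied to $(1+t)^\alpha$, it gives a number of modulus at least
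$$
\Big(\frac3{D+1}\Big)^{D+1}(D+1)!\,\Big|\binom\alpha{D+1}\Big|\,5^{-D-1}.
$$
Because $\alpha$ is not an integer, $|\binom\alpha{D+1}|\asymp D^{-\alpha-1}$. The operator has norm $2^{D+1}$, so
$$
\max_{[1,4]}|T(t)-(1+t)^\alpha|\ge e^{-CD}.
$$
With $\eta=\nu/(d+3)$, we can therefore fix $\Lambda$ so large that $\mu:=\max_{[1,2]}|pf-1|\ge K^{-\eta}$.

Markov's inequality for $T$ gives $|(pf)'|\lesssim(1+\mu)\log^2K$ on $[1,2]$. Hence $|pf-1|\ge\mu/2$ on a subinterval of length $\gtrsim K^{-\eta}/\log^2K$. There $1/(pf)-1$ has constant sign and modulus $\gtrsim K^{-\eta}$. Lemma 4.1 with $r=N=1$ yields $\mathcal E(P)\gtrsim K^{-\nu/2}(\log K)^{-d-1}$. So $\mathcal E(P)>K^{-\nu}$. ∎

**Lemma 4.3.** *There are constants $c_0,C_0>0$ with the following property, where $R_0=C_0K/\log K$. Suppose that $\mathcal E(P)\le K^{-\nu}$, and that numbers $\beta_r\ge0$ satisfy*
$$
\int_1^2v(ru)\,du\le\beta_r\,\mathcal M(5r)\qquad\text{for }r=1,2,4,\dots,\quad r\le R_0. \tag{13}
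$$
*Then $\sum_r\beta_r\ge c_0$.*

*Proof.* Let $\mathcal I=\int_1^\infty v(x)x^{-2}dx$, which is finite. In each of the upper and lower half-planes, $\log|p|$ is at most its Poisson integral, as one sees for each linear factor. The same therefore holds for $v$. Moreover, for real $x$, integration with respect to area gives
$$
\int_{|z|\le2r}\frac{|\operatorname{Im}z|}{|x-z|^2}\lesssim\frac{r^3}{r^2+x^2}.
$$
By the sub-mean value inequality on discs of radius $r$,
$$
\mathcal M(r)\lesssim r^{-2}\int_{|z|\le2r}v\lesssim\int_0^\infty\frac{r\,v(x)}{r^2+x^2}\,dx\le\frac{\mathcal M(1)}r+r\mathcal I .
$$
For $r$ larger than an absolute constant, the first term on the right can be absorbed on the left. Since $\mathcal M$ is non-decreasing, there is an absolute constant $C_1\ge1$ with
$$
\mathcal M(r)\le C_1r\mathcal I\qquad(r\ge1). \tag{14}
$$

Let $R_1=R_0/(4C_1)$. The maximum principle for $p(z)/z^{2K}$ on $|z|\ge R_1$ gives $v(x)\le\mathcal M(R_1)+2K\log(x/R_1)$ for $x\ge R_1$. We use this on $[R_0,\infty)$, and (13) on the intervals $[r,2r]$. With (14), this gives
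$$
\mathcal I\le5C_1\mathcal I\sum_r\beta_r+\frac{\mathcal I}4+\frac{C_2K}{R_0},
$$
where $C_2$ is absolute. If $\sum_r\beta_r<c_0:=1/(20C_1)$, then $\mathcal I\le2C_2K/R_0$. For $C_0=2C_1C_2r_0$, (14) then gives $\mathcal M(r_0)\le\log K$, contrary to Lemma 4.2. ∎

**Theorem 4.4.** *In every dimension, every $P\in\mathcal P_K$ satisfies*
$$
\mathcal V(P)\gtrsim(\log K/K)^{2\nu},\qquad \mathcal E(P)\gtrsim K^{-d/2}(\log K/K)^{2\nu}.
$$

*Proof.* We may assume $\mathcal E(P)\le K^{-\nu}$, since otherwise both bounds hold. For dyadic $r\le R_0$, let $\vartheta_rr$ be the length of $G_r=\{x\in[r,2r]:p(x)f(x)>2\}$. This set is a union of at most $K+1$ intervals. On $[r,2r]\setminus G_r$ we have $v=0$, so (13) holds with $\beta_r=\vartheta_r$. Hence $\sum_r\vartheta_r\ge c_0$.

On the other hand, the definition of $\mathcal V$ and Lemma 4.1 give
$$
\vartheta_r\lesssim\mathcal V(P)r^{2\nu},\qquad \vartheta_r\lesssim\big(\mathcal E(P)K^{d/2}r^{2\nu}\big)^{2/(d+1)}.
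$$
Summing these geometric series, we get $\mathcal V(P)R_0^{2\nu}\gtrsim1$ and $\mathcal E(P)K^{d/2}R_0^{2\nu}\gtrsim1$. ∎

### 4.2. Dimension $d=1$

Theorem 4.4 completes the proof of (2), and of (1) for $d\ge2$. On the line we must also use very large lags. Fix a smooth $\phi\ge0$ with integral $1$, supported in $[1/2,3]$ and positive on $[1,2]$. We now write $\hat g(x)=\int e^{-ixu}g(u)\,du$.

The next lemma quantifies a classical consequence of Dirichlet's approximation theorem: a positive measure carried by a few very short intervals has a large Fourier transform somewhere far from the origin (cf. [7]).

**Lemma 4.5.** *Let $g\ge0$ be integrable and compactly supported, with $|\hat g-\hat\phi|\le\delta\le1/4$ on $\mathbb R$. For an integer $q\ge1$, partition $\mathbb R$ into cells of length $h=\delta^{2q+1}/q$. Let $\mu_1\ge\mu_2\ge\cdots$ be the integrals of $g$ over the cells. Then*
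$$
\sum_{j\le q}\mu_j\lesssim\delta,\qquad \sum_{j>q}\mu_j^2\lesssim\delta^2/q .
$$

*Proof.* Let $Z$ be a centred normal variable with standard deviation $T=\delta^{-2q-1}$. We have $|\hat g|\le2$ everywhere, and $|\hat g(x)|\lesssim\delta$ for $|x|\ge1/\delta$. Since $\mathbb P(|Z|<1/\delta)\le\delta^{2q}$,
$$
(C\delta)^{2q}\ge\mathbb E|\hat g(Z)|^{2q}=\int\exp\Big(-\frac{T^2}2\Big(\sum_{l=1}^q(u_l-u_l')\Big)^2\Big)\prod_{l=1}^qg(u_l)g(u_l')\,du\,du' .
$$
If each cell contains as many of the $u_l$ as of the $u_l'$, the inner sum has modulus at most $qh=1/T$. Therefore
$$
\sum_{k_1+k_2+\dots=q}\Big(q!\prod_j\frac{\mu_j^{k_j}}{k_j!}\Big)^2\le e^{1/2}(C\delta)^{2q}.
$$
At most $4^q$ of the multi-indices are supported on $j\le q$. By Cauchy–Schwarz and the multinomial theorem, they contribute at least $4^{-q}(\sum_{j\le q}\mu_j)^{2q}$. The multi-indices with all $k_j\le1$ contribute
$$
q!\sum_{j_1,\dots,j_q\text{ distinct}}\mu_{j_1}^2\cdots\mu_{j_q}^2\ge(q/e)^q\Big(\sum_{j>q}\mu_j^2\Big)^q .
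$$
Taking roots proves both bounds. ∎

**Theorem 4.6.** *If $d=1$, every $P\in\mathcal P_K$ satisfies*
$$
\mathcal E(P)\gtrsim\frac{\log\log K}{\log K}\Big(\frac{\log K}K\Big)^{2\nu}.
$$

*Proof.* Put $\ell=\log K$. For dyadic $r\le R_0$, let $g(u)=\phi(u)/(pf)(ru)$. Then
$$
g(u)-\phi(u)=\frac{\phi(u)}{f(ru)}\,(1/p-f)(ru).
$$
The transform of the first factor has $L^1$ norm $O(r^{2\alpha})$, and that of the second is bounded by $2\pi\mathcal E(P)/r$. Thus $|\hat g-\hat\phi|\le C_3\mathcal E(P)r^{2\nu}$.

Let $\eta\in(0,1)$ be a small constant, and suppose that $C_3\mathcal E(P)R_0^{2\nu}\le\eta\log\ell/\ell$. Below, $K$ is large depending on $\eta$, but the implicit constants do not depend on $\eta$. We have $\mathcal E(P)\le K^{-\nu}$ and
$$
|\hat g-\hat\phi|\le\delta:=\eta_r\frac{\log\ell}\ell,\qquad \eta_r:=\eta\,(r/R_0)^{2\nu},\qquad K^{-2\nu-1}\le\delta\le\ell^{-1/2}.
$$
We shall prove (13) with $\beta_r\lesssim\eta_r^{3/4}$. Then $\sum_r\beta_r\lesssim\eta^{3/4}$, which contradicts Lemma 4.3 for small $\eta$.

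**Step 1: a crude bound for $p$.** Take $r=1$. The set $\{u\in[1/2,3]:(pf)(u)\le4\}$ consists of at most $K+1$ intervals. The integral of $g$ over it is at least $1-\delta-1/4\ge1/2$. Apply Lemma 4.5 with $q=2K+2$. The set cannot be covered by $q$ cells, so one of its intervals has length at least $h\ge e^{-CK\ell}$. On that interval $p\lesssim1$. Chebyshev's bound gives $|p(z)|\lesssim(CK/h)^{2K}$ for $|z|\le K+1$, and Cauchy's estimate yields
$$
|p'|\le e^{K^3}\quad\text{on }[-K,K]. \tag{15}
$$

**Step 2: removing heavy cells.** Now fix any dyadic $r\le R_0$. Put
$$
q_i=\lceil\delta^{-1/2}\rceil^i,\qquad h_i=\delta^{2q_i+1}/q_i,\qquad 0\le i\le N,
$$
where $N$ is the first index with $q_N\ge K^4$. Then
$$
N+1\lesssim\frac\ell{\log(1/\delta)}\lesssim\frac\ell{\log\ell},\qquad h_0=\delta^3,\qquad h_N\le e^{-K^4}.
$$
Define $g_1$ by setting $g$ to zero where $(pf)(ru)>1/\delta$, and also, for each $i$, on the $q_i$ heaviest cells of length $h_i$. The first operation removes an integral of at most $\delta$. Hence Lemma 4.5 gives
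$$
\|g-g_1\|_1\lesssim(N+1)\delta\lesssim\eta_r . \tag{16}
$$
The squared integrals of $g_1$ over the cells of length $h_i$ have sum $O(\delta^2/q_i)$. Majorising $\mathbf 1_{[-X,X]}$ by a Gaussian, we get for every $X\ge1/h_i$
$$
\frac1X\int_{-X}^X|\hat g_1|^2\lesssim\iint e^{-(u-u')^2/(2h_i^2)}g_1(u)g_1(u')\,du\,du'\lesssim\frac{\delta^2}{q_i}. \tag{17}
$$

Let $\psi_i$ be the uniform probability density on $[-h_i,h_i]$. Where $g_1(u)\ne0$, we have $p(ru)\le\delta^{-1}(1+9R_0^2)^\alpha\le K^{A-1}$. By (15), $v(ru)$ therefore vanishes on the support of $g_1*\psi_N$.

**Step 3: approximation of $\phi$.** Write $\phi-g_1*\psi_N=G_1+G_2+G_3$, where
$$
G_1=(g-g_1)*\psi_0,\qquad G_2=\phi-g*\psi_0,\qquad G_3=g_1*(\psi_0-\psi_N).
$$
By (16), $\|G_1\|_1\lesssim\eta_r$. We estimate the other two terms in the norm $\|G\|_{H^{-1/2}}^2=\int|\hat G(x)|^2(1+|x|)^{-1}dx$. From $\hat G_2=\hat\phi(1-\hat\psi_0)+(\hat\phi-\hat g)\hat\psi_0$, we get
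$$
\|G_2\|_{H^{-1/2}}^2\lesssim h_0^2+\delta^2\log(1/h_0)\lesssim\delta^2\ell .
$$

For $G_3$ we use (17) and
$$
|\hat\psi_0(x)-\hat\psi_N(x)|\lesssim\min\{h_0|x|,\,1,\,(h_N|x|)^{-1}\}.
$$
The range $|x|\le1/h_0$ contributes $O(\delta^2)$. So does the range $|x|\ge1/h_N$, by summation over dyadic shells. The range $1/h_i\le|x|\le1/h_{i+1}$ is covered by $O(q_{i+1}\log(1/\delta))$ dyadic shells, each contributing $O(\delta^2/q_i)$. Hence
$$
\|G_3\|_{H^{-1/2}}^2\lesssim\delta^2+N\delta^{3/2}\log(1/\delta)\lesssim\delta^{3/2}\ell .
$$
Since $\delta^{3/2}\ell\lesssim\eta_r^{3/2}$, we conclude that $\|G_2+G_3\|_{H^{-1/2}}\lesssim\eta_r^{3/4}$.

**Step 4: duality.** Let $v_r(z)=v(rz)$, and fix a smooth cut-off $\zeta$ supported in $|z|<5$ and equal to $1$ on $|z|\le4$. Testing $\Delta v_r\ge0$ against $\zeta^2v_r$ gives Caccioppoli's inequality
$$
\int\zeta^2|\nabla v_r|^2\le4\int v_r^2|\nabla\zeta|^2 .
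$$
Thus $\|\zeta v_r\|_{H^1(\mathbb R^2)}\lesssim\mathcal M(5r)$. By the trace theorem, the restriction of $\zeta v_r$ to $\mathbb R$ has $H^{1/2}$ norm $\lesssim\mathcal M(5r)$. The functions $G_1,G_2,G_3$ are supported in $[0,4]$, so Steps 2 and 3 give
$$
\int_1^2v_r\lesssim\int_{\mathbb R}\phi\,v_r=\int_{\mathbb R}(G_1+G_2+G_3)\,\zeta v_r\lesssim\eta_r^{3/4}\mathcal M(5r).
$$
This is (13), and the proof of (1) is complete. ∎

## 5. Convergence of the discrete field

We return to the explicit polynomial $P_K$ of Theorem 2.2. Let $\Delta_h$ be the finite difference Laplacian on $h\mathbb Z^d$, so that $-\Delta_h$ has symbol $s_h(\xi)=h^{-2}\sum_{l=1}^d(2-2\cos h\xi_l)$. The precision matrix $h^dP_K(-\Delta_h)$ couples only sites at most $K$ lattice steps apart. The corresponding covariance is the restriction to $h\mathbb Z^d$ of
$$
C_{K,h}(x)=\frac1{(2\pi)^d}\int_{(-\pi/h,\pi/h)^d}\frac{e^{-ix\cdot\xi}}{P_K(s_h(\xi))}\,d\xi .
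$$

**Theorem 5.1.** *For $0<h\le1/2$,*
$$
\sup_x|C_{K,h}(x)-C_{\mathcal X}(x)|\lesssim\Big(\frac{\log K}K\Big)^{2\nu}+\begin{cases}h^{\min(2\nu,2)},&\nu\ne1,\\ h^2\log(1/h),&\nu=1.\end{cases}
$$

*Proof.* On the cube of integration, $4|\xi|^2/\pi^2\le s_h\le|\xi|^2$ and $|\xi|^2-s_h\le h^2|\xi|^4/12$. By (4), the difference $(1+s)^{-\alpha}-1/P_K(s)$ lies between $0$ and $(1+s)^{-\alpha}$, and it is at most $4n^{-2\alpha}(1+s)^{-\alpha}$ for $s\le4R^2$. Replacing $1/P_K(s_h)$ by $(1+s_h)^{-\alpha}$ therefore costs $O(R^{-2\nu})$.

Next,
$$
|(1+s_h)^{-\alpha}-(1+|\xi|^2)^{-\alpha}|\lesssim h^2(1+|\xi|^2)^{1-\alpha},
$$
and integrating over the cube gives the stated term in $h$. The frequencies outside the cube contribute $O(h^{2\nu})$. ∎

In particular, $K\to\infty$ and $h\to0$ may be taken simultaneously, with no relation between them.

## 6. Conclusion

Polynomials in the Laplacian approximate the full fractional Matérn covariance uniformly, and (1) and (2) give the exact orders of the best errors for every dimension and every non-integer $\alpha>d/2$. The orders are algebraic, so the root-exponential rates of rational methods require leaving this class of Markov fields.

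The results are asymptotic, and we have not optimised the constants. The polynomials of Section 3 produce very narrow spectral peaks and serve to determine the optimal order. The polynomial of Section 2 is the simpler candidate for computation. We have not treated anisotropic polynomials, or the error restricted to a bounded set of lags.
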